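\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=1.2in]{geometry}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=black]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\CR}{\mathcal{R}}
\newcommand{\CRn}{\hat{\mathcal{R}}_n}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\ba}{\bm{a}}
\newcommand{\bb}{\bm{b}}
\newcommand{\bx}{\bm{x}}
\newcommand{\bz}{\bm{z}}
\newcommand{\bu}{\bm{u}}

\title{Generalization and Convergence of Gradient Flows\\ from an Elementary Viewpoint}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the a priori generalization estimate of E, Ma and Wu for the random feature model trained by gradient descent. Its only probabilistic input is one moment inequality for Monte Carlo averages, which we prove in a few lines. The result holds for every width and for all times simultaneously, and it has no logarithms of the sample size or the training time. It contains an approximation term that the original statement omits; a counterexample shows that this term cannot be dropped. We also derive their global convergence theorem on the circle from the mean value theorem, and extend it to all initial distributions without atoms.
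\end{abstract}

\tableofcontents

\section{Introduction}

We give elementary proofs of two theorems from the paper \cite{emw} of E, Ma and Wu. That paper develops a general framework and does not single out one result. We take its main theorem to be the a priori estimate of the generalization error for the random feature model \cite[Theorem 8]{emw}. We also treat the global convergence theorem \cite[Theorem 9]{emw}.

For $m$ features, $n$ samples, failure probability $\delta$ and training time $m^2t$, we bound the population risk by
\[
CA\,(1+tL)\Big(\frac1{mt}+\sqrt{\frac Ln}\Big),\qquad L=\log(2/\delta).
\]
Here $C$ is an absolute constant and $A$ is the same prefactor as in \cite{emw}. The original proof uses the Rademacher generalization bound, the contraction inequality, the complexity of Euclidean balls, a union bound over radii, Bernstein's inequality at each training point, and Hoeffding's inequality. None of these is needed. The risk along the whole trajectory is controlled by three averages of independent vectors, none of which involves the trajectory, and one moment computation handles all three.

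On the circle, the original proof differentiates the relative entropy, applies an invariance principle, and studies a second PDE to propagate differentiability of the density. We instead cut the circle into arcs of equal mass. If the loss stayed away from zero, the product of their lengths would grow without bound, which is impossible.

The closest earlier works, and the ideas taken from them, are the following.
\begin{enumerate}
\item Comparison with a Monte Carlo solution. We keep the reference point and the convexity inequality \eqref{eq:energy} used in \cite{emw}. Rahimi and Recht \cite{rr} had already estimated the error of this reference point as an average in a Hilbert space. See \cite{paik} for a general account of inequalities like \eqref{eq:energy}.
\item Concentration of covariances in the Hilbert--Schmidt norm, a standard device in kernel regression \cite{devito,yao}. Lemma \ref{lem:mc} is a vector form of the Marcinkiewicz--Zygmund inequality \cite{mz}, and its proof is the classical one.
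\item Operator methods for random features \cite{rudi,crr,nm}. These much longer analyses allow noisy labels and give faster rates under further assumptions. We do not recover those results.
\item The entropy method. The simplest proof of the convergence theorem known to us is that of Lin and Rigollet \cite{lr}, which covers $L^p$ densities, $p>1$, on closed manifolds. The two relations in \eqref{eq:two} are also the basis of their proof. Logarithms of particle spacings are a familiar discrete substitute for entropy in Lagrangian schemes, see e.g.\ \cite{bcc}.
\end{enumerate}
Similar in spirit is the elementary analysis of ridge regression in expectation by Mourtada and Rosasco \cite{mr}. The individual tools used below are thus known. Our contribution is to reduce the theorems to them, together with the sharper statements that result.

\begin{remark}
Theorem 8 of \cite{emw} is false as printed, because its proof loses an approximation term. We prove a stronger form of the corrected statement. Section \ref{sec:compare} shows that this gives the printed inequality outside an explicit interval of times, and that the printed inequality can fail inside that interval.
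\end{remark}

\paragraph{Notations.}
The relation $X\lesssim Y$ stands for $X\le CY$ with $C$ an absolute constant. The norm $\|\cdot\|$ is Euclidean, which for matrices means the Frobenius norm. For a real random variable $Y$ we write $|Y|_p=(\EE|Y|^p)^{1/p}$.

\section{The generalization error}

\paragraph{The random feature model.}
The setting is that of \cite[Section 6]{emw}. The features satisfy $|\varphi(\bx;\bb)|\le1$, and the target is $f^*(\bx)=\EE_{\bb\sim\nu}[a^*(\bb)\varphi(\bx;\bb)]$ for a probability distribution $\nu$. Put
\[
H=\|a^*\|_{L^2(\nu)}>0,\qquad M=\|a^*\|_{L^\infty(\nu)}<\infty .
\]
These are denoted by $\|f^*\|_{\mathcal H}$ and $\|f^*\|_\infty$ in \cite{emw}. Note that $|f^*|\le H$. Draw $\bb_1,\dots,\bb_m\sim\nu$ and $\bx_1,\dots,\bx_n\sim\mu$, all independently. The model is $f_m(\bx;\ba)=\frac1m\sum_j a_j\varphi(\bx;\bb_j)$, and its risks are
\[
\CR(\ba)=\frac12\EE_{\bx\sim\mu}\big(f_m(\bx;\ba)-f^*(\bx)\big)^2,\qquad
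\CRn(\ba)=\frac1{2n}\sum_{i=1}^n\big(f_m(\bx_i;\ba)-f^*(\bx_i)\big)^2 .
\]
It is trained by $\dot\ba_t=-\nabla\CRn(\ba_t)$ with $\ba_0=0$. For $\delta\in(0,1)$, let
\[
L=\log(2/\delta),\qquad A=H^2+\sqrt{L/m}\,M^2 .
\]

\subsection{Monte Carlo averages}

\begin{lemma}\label{lem:mc}
Let $\xi_1,\dots,\xi_N$ be bounded i.i.d.\ random vectors in a Euclidean space, and let $\Delta=\|\frac1N\sum_i\xi_i-\EE\xi_1\|$. For every integer $p\ge1$,
\[
|\Delta|_p^2\le|\Delta^2|_p\le\frac{4p}N\,\Big|\frac1N\sum_{i=1}^N\|\xi_i\|^2\Big|_p .
\]
\end{lemma}

\begin{proof}
The first inequality is Cauchy--Schwarz. For the second, take an independent copy $(\xi_i')$ and independent uniform signs $(s_i)$. By Jensen's inequality, symmetry and the triangle inequality in $L^{2p}$,
\[
\EE(N\Delta)^{2p}\le\EE\Big\|\sum_i(\xi_i-\xi_i')\Big\|^{2p}
=\EE\Big\|\sum_is_i(\xi_i-\xi_i')\Big\|^{2p}\le4^p\,\EE\Big\|\sum_is_i\xi_i\Big\|^{2p}.
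\]
Expand the last power as a sum over $(i_1,\dots,i_{2p})$ and average over the signs. Each term is at most $\|\xi_{i_1}\|\cdots\|\xi_{i_{2p}}\|$, and it vanishes unless the $2p$ positions can be split into pairs carrying equal indices. There are $1\cdot3\cdots(2p-1)\le p^p$ pairings, and each contributes at most $(\sum_i\|\xi_i\|^2)^p$. Hence $\EE(N\Delta)^{2p}\le(4p)^p\,\EE(\sum_i\|\xi_i\|^2)^p$, which is the claim.
\end{proof}

\subsection{Analyzing the training dynamics}

We regard the risks as functions of $\theta=\ba/\sqrt m$. Then $\theta_s=\ba_{ms}/\sqrt m$ solves $\dot\theta_s=-\nabla_\theta\CRn(\theta_s)$ with $\theta_0=0$. Define
\[
\bar\theta=\frac1{\sqrt m}\big(a^*(\bb_j)\big)_{j=1}^m,\qquad
\bz(\bx)=\Big(\frac{\varphi(\bx;\bb_1)}{\sqrt m},\dots,\frac{\varphi(\bx;\bb_m)}{\sqrt m},\frac{f^*(\bx)}H\Big)^\top,
\]
so that $\|\bz\|^2\le2$. With $\bu=(\theta,-H)$, the residual is $f_m-f^*=\bu^\top\bz$. The generalization gap is therefore a quadratic form: for every $\theta$,
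\begin{equation}\label{eq:gap}
\CR(\theta)-\CRn(\theta)=\tfrac12\bu^\top G\bu\le\tfrac12\|G\|\,(\|\theta\|^2+H^2),
\end{equation}
where $G=\EE_{\bx}[\bz(\bx)\bz(\bx)^\top]-\frac1n\sum_i\bz(\bx_i)\bz(\bx_i)^\top$.

\begin{proposition}\label{pro:three}
With probability at least $1-\delta$,
\begin{equation}\label{eq:three}
\|\bar\theta\|^2\lesssim A,\qquad\CRn(\bar\theta)\lesssim\frac{AL}m,\qquad\|G\|\lesssim\sqrt{\frac Ln}.
\end{equation}
\end{proposition}

\begin{proof}
Let $p=\lceil\log(3/\delta)\rceil\le4L$ and apply Lemma \ref{lem:mc} three times.
\begin{enumerate}
\item Take $\xi_j=a^*(\bb_j)^2\in[0,M^2]$. The average is $\|\bar\theta\|^2$ and the mean is $H^2$, so
\[
\big|\|\bar\theta\|^2\big|_p\le H^2+2\sqrt{p/m}\,M^2\le4A .
\]
\item Condition on the $\bx_i$ and take $\xi_j=n^{-1/2}a^*(\bb_j)\big(\varphi(\bx_i;\bb_j)\big)_{i=1}^n\in\RR^n$. Then $\Delta^2=2\CRn(\bar\theta)$ and $\frac1m\sum_j\|\xi_j\|^2\le\|\bar\theta\|^2$. By the previous step, $|\CRn(\bar\theta)|_p\le8pA/m$.
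\item Condition on the $\bb_j$ and take $\xi_i=\bz(\bx_i)\bz(\bx_i)^\top$. Then $\Delta=\|G\|$ and $\|\xi_i\|\le2$, so $\big|\|G\|\big|_p\le4\sqrt{p/n}$.
\end{enumerate}
By Markov's inequality, each of the three variables exceeds $e$ times its bound with probability at most $e^{-p}\le\delta/3$.
\end{proof}

The a priori estimate now follows from convexity.

\begin{theorem}\label{thm:main}
Let $m,n\ge1$ and $\delta\in(0,1)$. With probability at least $1-\delta$, simultaneously for all $t>0$,
\begin{equation}\label{eq:main}
\CR(\ba_{m^2t})\lesssim A\,(1+tL)\Big(\frac1{mt}+\sqrt{\frac Ln}\Big).
\end{equation}
\end{theorem}

\begin{proof}
Put $T=mt$, so that $\ba_{m^2t}$ corresponds to $\theta_T$. The function $\CRn$ is convex and does not increase along the flow. Thus, for $s\le T$,
\[
\frac d{ds}\,\frac12\|\theta_s-\bar\theta\|^2=\langle\nabla\CRn(\theta_s),\bar\theta-\theta_s\rangle\le\CRn(\bar\theta)-\CRn(\theta_T).
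\]
Integration over $[0,T]$ gives
\begin{equation}\label{eq:energy}
T\CRn(\theta_T)+\tfrac12\|\theta_T-\bar\theta\|^2\le T\CRn(\bar\theta)+\tfrac12\|\bar\theta\|^2=:Q .
\end{equation}
Hence $\CRn(\theta_T)\le Q/T$ and $\|\theta_T\|\le2\sqrt{2Q}$. By \eqref{eq:gap},
\[
\CR(\theta_T)\le\frac Q{mt}+\frac12\|G\|\,(8Q+H^2).
\]
On the event \eqref{eq:three}, which does not depend on $t$, we have $Q+H^2\lesssim A(1+tL)$ and $\|G\|\lesssim\sqrt{L/n}$. This proves \eqref{eq:main}.
\end{proof}

\subsection{Recovering the original estimate}\label{sec:compare}

Under the additional assumptions $m\ge\log^2(n/\delta)$ and $M\ge1$, Theorem 8 of \cite{emw} asserts that, with probability $1-\delta$,
\begin{equation}\label{eq:printed}
\CR(\ba_{m^2t})\lesssim A\varepsilon,\qquad
\varepsilon=\frac1{mt}+\frac{1+t\log(n/\delta)}{\sqrt n}\Big(1+\sqrt{\log(n/\delta)}+\sqrt{\log(tM/\delta)}\Big).
\end{equation}
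We read the last logarithm as zero when it is negative, and we take $n\ge2$.

The proof in \cite{emw} drops the term $\CRn(\bar\theta)$ when it deduces a bound on the training error from \eqref{eq:energy}. With that term restored, the argument there yields $A(\varepsilon+\log(2n/\delta)/m)$. Since $L\le\log(n/\delta)$, multiplying out \eqref{eq:main} gives the stronger bound
\[
\CR(\ba_{m^2t})\lesssim A\Big(\underbrace{\frac1{mt}+(1+tL)\sqrt{\frac Ln}}_{\le\,\varepsilon}+\frac Lm\Big).
\]
Moreover, $L/m\le1/(mt)$ if $t\le1/L$, and $L/m\le tL\sqrt{L/n}$ if $mt\ge\sqrt{n/L}$. So Theorem \ref{thm:main} gives \eqref{eq:printed} exactly as printed, unless
\begin{equation}\label{eq:window}
\frac1L<t<\frac1m\sqrt{\frac nL}.
\end{equation}
In particular, \eqref{eq:printed} holds for all times once $m\ge\sqrt{nL}$. The exception \eqref{eq:window} cannot be removed.

\begin{proposition}\label{pro:counter}
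For every $m$ there is a problem with $H=M=1$ such that $\CR(\ba)\ge1/(8m)$ for every $\ba$ and every draw of the features. Consequently \eqref{eq:printed} is false in general.
\end{proposition}

\begin{proof}
Let $\mu$ be uniform on $[0,1]$, let $\nu$ be uniform on $\{1,\dots,2m\}$, and let $a^*=1$. Let $\varphi(x;b)=\pm1$ according to the $b$-th binary digit of $x$. These $2m$ functions are orthonormal, and each has coefficient $1/(2m)$ in $f^*$. At least $m$ of them are not drawn, so $\CR(\ba)\ge\frac12m(2m)^{-2}=1/(8m)$.

Now fix $\delta=1/2$, so that $A\le3$. If $t\to\infty$ and $t=o\big(\sqrt n/(m\log^{3/2}n)\big)$, then $m\varepsilon\to0$, contradicting \eqref{eq:printed}. One such choice is $n=m^4$, $t=\sqrt m$, which satisfies $m\ge\log^2(n/\delta)$ for large $m$.
\end{proof}

For $\delta=1/2$, the range of times in which the printed estimate fails is therefore \eqref{eq:window}, up to a logarithmic factor.

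\section{The example on the circle}

We turn to the conservative flow on $\RR/2\pi\ZZ$ from \cite[Section 7]{emw}:
\begin{equation}\label{eq:pde}
\partial_t\rho_t=\partial_w\big(\rho_t\,\partial_wK*(\rho_t-\rho^*)\big),
\end{equation}
where $\rho^*$ is the uniform distribution. As in \cite{emw}, the kernel $K(w)=\sum_kc_ke^{ikw}$ is even, all $c_k$ are positive, and $K$ is three times differentiable with $\Lambda=\sup|K'''|<\infty$. In particular $\sum_kk^2c_k<\infty$.

A solution is a weakly continuous curve of probability measures satisfying \eqref{eq:pde} in the weak sense. Since $K'*\rho^*=0$, this is the continuity equation with velocity $v_t=-K'*\rho_t$. Both $v$ and $\partial_wv$ are bounded and continuous, so $v$ generates a flow $X_t$ of orientation-preserving diffeomorphisms. The measure $\rho_t$ is the image of $\rho_0$ under $X_t$. This is the usual method of characteristics: test the equation on $[0,t]$ with $(s,w)\mapsto h(X_t(X_s^{-1}(w)))$ for smooth $h$.

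With $\hat\rho_t(k)=\int e^{-ikw}d\rho_t$, the loss is proportional to
\[
\cE(t)=\iint K(w-w')\,d\rho_t(w)\,d\rho_t(w')-c_0=\sum_{k\ne0}c_k|\hat\rho_t(k)|^2 .
\]
Differentiating along the flow, and expanding $v_t'=-K''*\rho_t$ in its Fourier series, we get
\begin{equation}\label{eq:two}
\dot\cE(t)=-2\int v_t^2\,d\rho_t\le0,\qquad
\int v_t'\,d\rho_t=\sum_kk^2c_k|\hat\rho_t(k)|^2\ge\cE(t).
\end{equation}
Theorem 9 of \cite{emw} is the case of the next result in which $\rho_0$ has a differentiable density.

\begin{theorem}\label{thm:circle}
A solution of \eqref{eq:pde} satisfies $\lim_{t\to\infty}W_2(\rho_t,\rho^*)=0$ if and only if $\rho_0$ has no atoms.
\end{theorem}

\begin{proof}
The flow preserves the mass of an atom, so an atom keeps $W_2(\rho_t,\rho^*)$ bounded away from zero.

Suppose that $\rho_0$ has no atoms. Cut the circle into $N$ arcs of mass $1/N$ and move them with the flow. The arcs $I_j(t)$ keep their masses, and their lengths $g_j(t)>0$ add up to $2\pi$. By the mean value theorem, $\dot g_j/g_j$ is a value of $v_t'$ on $I_j(t)$. Since $v_t'$ is $\Lambda$-Lipschitz, this value is within $\Lambda g_j$ of the average $N\int_{I_j(t)}v_t'\,d\rho_t$. Summing over $j$ and using \eqref{eq:two},
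\begin{equation}\label{eq:arcs}
\frac d{dt}\log\prod_{j=1}^Ng_j(t)\ge N\cE(t)-2\pi\Lambda .
\end{equation}
The product never exceeds $(2\pi)^N$, so the limit of the nonincreasing function $\cE$ is at most $2\pi\Lambda/N$. As $N$ is arbitrary, $\cE(t)\to0$. Hence $\hat\rho_t(k)\to0$ for every $k\ne0$. This means that $\rho_t\to\rho^*$ weakly, which on a compact space is equivalent to convergence in $W_2$.
\end{proof}

\begin{remark}
The proof also gives a rate. If $\rho_0$ has a density bounded by $\beta$, then $g_j(0)\ge1/(N\beta)$, while $\prod_jg_j(t)\le(2\pi/N)^N$. Integrating \eqref{eq:arcs}, dividing by $N$ and letting $N\to\infty$ yields $\cE(t)\le\log(2\pi\beta)/t$.
\end{remark}

\begin{remark}
The only other theorem of \cite{emw} is the local convergence result, Theorem 10. It assumes $c_k\ge C_0/|k|$ with $C_0>0$, whereas the standing smoothness assumption forces $c_k=O(|k|^{-3})$. It is therefore vacuous as stated, and we do not treat it. For local convergence to nonuniform targets, see \cite{ccc}.
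\end{remark}

\section{Discussions}

In both problems, the proof becomes shorter when an infinite-dimensional object is replaced by a finite-dimensional one.
\begin{enumerate}
\item For the random feature model, the empirical process over a family of balls is replaced by the matrix $G$. This removes the Rademacher theory, the union bound over radii and the logarithm of $t$. Treating the $n$ training residuals as one vector removes the logarithm of $n$, and no condition on $m$ remains.
\item For the flow on the circle, the density is replaced by $N$ lengths. No entropy identity has to be justified and no regularity has to be propagated. This is why singular initial distributions are covered as well.
\end{enumerate}
Each replacement uses a special feature of its setting. The first relies on the square loss, while Rademacher complexity also applies to other losses. The second relies on the ordering of points on the circle, while the entropy method of \cite{lr} works in every dimension.

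\end{document}
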